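# Sharp Convergence Conditions for Channel Input Adaptation via Natural Type Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptation scheme of Tridenski and Zamir, one bit of feedback per block reports whether the decoded codeword has passed a threshold $T$. The joint type of a passing block then replaces the codebook distribution $Q(x)$ and a backward channel $\Phi(x|y)$. In the limit of large blocklength $n$, this is a deterministic iteration. Its update exponent was known to vanish for $T$ below the capacity $C$ under three assumptions on the trajectory: the slopes of the exponent have upper limit less than $1$, and both $Q$ and $\Phi$ stay away from zero.

For a positive initial pair with finite slope, we show that the last two assumptions follow from the first, and that the convergence is then at least geometric. For all but finitely many $T\le C$, the exponent vanishes if and only if the *lower* limit of the slopes is less than $1$. If the channel has Doeblin coefficient $\tau>0$, then for every $0<T\le C$ it suffices that the initial exponent be below an explicit number $b(\tau,T)$. No larger function of $\tau$ and $T$ has this property. Finally, if the threshold is lowered in each block by an exponential random variable of mean $1/n$, the iteration converges to the optimal correct-decoding exponent for every channel, every $T>0$ and every positive initial pair. This fails for mean $c/n$ with any fixed $c<1$.

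## I. Introduction

Suppose that an i.i.d. random code with distribution $Q$ is used at a fixed rate $R$ over a discrete memoryless channel $P(y|x)$ which changes from time to time. After a change, $Q$ may lose its margin of reliability, although the capacity $C$ is still well above $R$. Tridenski and Zamir [1] proposed to restore the margin by natural type selection, a mechanism which originates in lossy source coding [2]. The decoder scores each block using a conditional distribution $\Phi(x|y)$. Whenever the score reaches a threshold $T>R$, the joint type of the block supplies the next pair $(Q,\Phi)$.

Let $E_l$ be the exponent in the probability of the $l$-th update, and let $\rho_l$ be its slope as a function of $T$. The main theorem of [1] states that $E_l\to0$ if $T<C$ and

$$
\limsup_{l\to\infty}\rho_l<1,\qquad \liminf_{l\to\infty}Q_l(x)>0,\qquad \liminf_{l\to\infty}\Phi_l(x|y)>0 \tag{1}
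$$

for all $(x,y)$ with $P(y|x)>0$. These conditions concern the entire future of the iteration. That they hold after a small change of the channel is taken in [1] as an assumption.

Later work obtained convergence for other iterations. The journal paper [3] changes the score and dispenses with $\Phi$. Tridenski, Somekh-Baruch and Zamir [4, Thm. 1] proved global convergence for a family of fixed-rate iterations which contains that of [3]. The iteration of [1] appears in their work only through its counterpart with a *fixed* slope $0<\rho<1$ [4, Thm. 2]. This is the closest earlier result that we know. The algorithms studied in [5], like that of Arimoto [6], also keep the slope fixed. In the feedback scheme, however, the slope is determined by the threshold. It changes at every step and may exceed $1$.

Here we return to the iteration of [1], started from a positive pair with finite slope, and obtain the following.

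- If $\rho_l\le1$ for all large $l$, then $E_l$ converges to the optimal correct-decoding exponent at rate $T$, which is zero for $T\le C$. For $T<C$, all of (1) follows, and the convergence is at least geometric.
- Outside a finite set of thresholds, $\liminf\rho_l<1$ is necessary and sufficient for $E_l\to0$ when $T\le C$.
- If the Doeblin coefficient $\tau=\sum_y\min_xP(y|x)$ is positive and $T\le C$, then (1) can be replaced by one explicit inequality $E_0<b(\tau,T)$ at the initial step. The bound is best possible among channels with a given $\tau$.
- A dither of the threshold with mean $1/n$ gives convergence from every positive pair. The constant $1$ in this mean cannot be reduced.

The use of telescoping divergences goes back to Arimoto [7] and to Csiszár and Tusnády [8], and it is also the method of [4]. What we add to it is a potential which does not depend on the slope, together with two ways of controlling the slope itself.

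Section II describes the scheme and the dither. Section III passes to the deterministic iteration. Section IV proves the main theorem, and Section V shows that its constants are sharp. In Section VI we apply the results to a changing channel.

## II. Adaptation scheme

The alphabets $\mathcal X,\mathcal Y$ are finite, every output is reachable from some input, logarithms are natural, and $T>0$. Let $\mathcal S=\{(x,y):P(y|x)>0\}$. All joint distributions $U$ below vanish outside $\mathcal S$. We write $U_x,U_y$ for the marginals, $I(U)$ for the mutual information, and

$$\Delta(U)=D(U\|U_x\circ P).$$

A pair $(Q,\Phi)$ is called *positive* if $Q>0$ on $\mathcal X$ and $\Phi>0$ on $\mathcal S$. The score of $U$ is

$$
G(U,\Phi)=\sum_{x,y}U(x,y)\log\frac{\Phi(x|y)}{U(x)}
=I(U)-\sum_{x,y}U(x,y)\log\frac{U(x|y)}{\Phi(x|y)}\le I(U). \tag{2}
$$

Let $\hat r$ be the joint type of the decoded codeword and the received block. Fix $\lambda\in[1,\infty]$. In each block the decoder draws an independent exponential random variable $\xi$ of mean $1$, and sends the bit

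$$
F=1\quad\Longleftrightarrow\quad G(\hat r,\Phi)\ge T-\frac{\xi}{\lambda n}. \tag{3}
$$

When $F=1$, the type of the codeword becomes the new $Q$, and $\hat r(x|y)$ becomes the new $\Phi$. Otherwise nothing is updated.

**The scheme of [1] is the case $\lambda=\infty$.** We treat all $\lambda\in[1,\infty]$ together. The encoder does not need to know $\xi$.

## III. Selection of a type

With the convention $\infty\cdot0=0$, define the update exponent

$$
\hat E(Q,\Phi)=\min_U\big\{D(U\|Q\circ P)+\lambda\,|T-G(U,\Phi)|^+\big\}. \tag{4}
$$

For $\lambda=\infty$, its operational meaning is given by [1, Prop. 1]. It has the same meaning in the presence of the dither.

**Proposition 1.** *Let $\lambda<\infty$, let $(Q,\Phi)$ be positive, and suppose that the ensemble-average decoding error probability has an exponent larger than (4). Then $\Pr\{F=1\}$ has the exponent (4). Given $F=1$, the type $\hat r$ converges in probability to the minimizer of (4).*

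*Proof:* The true joint type equals a given type $r$ with probability $\exp\{-nD(r\|Q\circ P)+O(\log n)\}$. This type passes the test (3) with probability $\exp\{-n\lambda|T-G(r,\Phi)|^+\}$. There are polynomially many types, and they become dense as $n$ grows. The objective in (4) is continuous and, by Lemma 1 below, has a unique minimizer. Both claims follow for the true type. Replacing it by $\hat r$ changes the probability of any event by at most the error probability, which is negligible relative to $\Pr\{F=1\}$. $\square$

We shall compare (4) with the optimal correct-decoding exponent of Dueck and Körner [9],

$$
E_c(T)=\min_U\big\{\Delta(U)+|T-I(U)|^+\big\}, \tag{5}
$$

which is zero exactly when $T\le C$. The passage from $\lambda=\infty$ to $\lambda=1$ replaces a constraint by a penalty. The same replacement leads from Omura's exponent [10] to (5); see [11] for a comparison of the two.

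As in [1], from now on we identify the selected type with the minimizer of (4), and keep the channel fixed during the iterations.

## IV. Convergence of iterations

For a positive pair and $\rho\ge0$, define $U^{(\rho)}$ by

$$
U^{(\rho)}(x)=e^{\frac{K(\rho)}{1+\rho}}\Big[Q(x)\sum_yP(y|x)\Phi^\rho(x|y)\Big]^{\frac1{1+\rho}},\qquad
U^{(\rho)}(y|x)\propto P(y|x)\Phi^\rho(x|y), \tag{6}
$$

where $K(\rho)$ is determined by normalization. The *slope* of the pair is

$$
\min\Big\{\lambda,\ \inf\{\rho\ge0:\ G(U^{(\rho)},\Phi)\ge T\}\Big\},
$$

with $\inf\emptyset=\infty$. A positive pair with finite slope is called *admissible*. Formula (6) and the identity (7) below come from [1, Lemma 3] and its proof.

**Lemma 1.** *Let $(Q,\Phi)$ be positive.*

*(a) The function $G(U^{(\rho)},\Phi)$ is continuous and non-decreasing in $\rho$, and every $U$ satisfies*

$$
D(U\|Q\circ P)-\rho\,G(U,\Phi)=K(\rho)+D(U\|U^{(\rho)})+\rho D(U_x\|U^{(\rho)}_x). \tag{7}
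$$

*(b) If the slope $\rho$ is finite, then $U^{(\rho)}$ is the unique minimizer of (4), and $\hat E=K(\rho)+\rho T$. Moreover, $\hat E=0$ if and only if $\rho=0$, and*

$$
G(U^{(\rho)},\Phi)\le T\ \text{ if }\rho>0,\qquad G(U^{(\rho)},\Phi)\ge T\ \text{ if }\rho<\lambda. \tag{8}
$$

*(c) The slope is finite if $\lambda<\infty$, or if $G(U,\Phi)>T$ for some $U$, or if $G(U,\Phi)\ge T$ for some $U$ which is positive on $\mathcal S$ and has $U_x=Q$.*

*Proof:* (a) By (6), on $\mathcal S$ we have

$$
U^{(\rho)}(x,y)=Q(x)P(y|x)\bigg[\frac{\Phi(x|y)}{U^{(\rho)}(x)}\bigg]^\rho e^{K(\rho)}. \tag{9}
$$

Taking logarithms and averaging with $U$ gives (7). Thus $U^{(\rho)}$ minimizes the left side of (7). Adding the optimality inequalities for two values $\rho,\rho'$ gives

$$(\rho-\rho')\big[G(U^{(\rho)},\Phi)-G(U^{(\rho')},\Phi)\big]\ge0.$$

Continuity is clear from (6).

(b) The relations (8) follow from (a) and the definition of the slope. The objective in (4) is at least $D(U\|Q\circ P)+\rho(T-G(U,\Phi))$, with equality at $U^{(\rho)}$ by (8). Now (7) gives the minimizer and the minimum. Each of the statements $\hat E=0$ and $\rho=0$ is equivalent to $G(Q\circ P,\Phi)\ge T$.

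(c) The first case is immediate. If the slope is infinite, then $G(U^{(\rho)},\Phi)<T$ for all $\rho$. By (7), for every $U$ and $\rho$,

$$
0\le K(\rho)+\rho T\le D(U\|Q\circ P)+\rho\,(T-G(U,\Phi)).
$$

Letting $\rho\to\infty$ gives $G(U,\Phi)\le T$ for every $U$, which settles the second case. In the third case, the given $U$ would then be an interior maximizer of $G(\cdot,\Phi)$, with value $T$. Differentiation shows that $\log[\Phi(x|y)/Q(x)]$ is constant on $\mathcal S$, and hence equal to $T$. But then $G(Q\circ P,\Phi)=T$ and the slope is zero, a contradiction. $\square$

Let $(Q_0,\Phi_0)$ be admissible. Denote by $E_l$, $\rho_l$ and $U_l$ the exponent, the slope and the minimizer for $(Q_l,\Phi_l)$. The iteration is

$$
Q_{l+1}(x)=U_l(x),\qquad \Phi_{l+1}(x|y)=U_l(x|y).
$$

Put $j_l(x,y)=\log[\Phi_l(x|y)/Q_{l+1}(x)]$, so that $\mathbb E_{U_l}j_l=G(U_l,\Phi_l)$. Then (9) and (7) become

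$$
U_l(x,y)=Q_l(x)P(y|x)\exp\{E_l+\rho_l(j_l(x,y)-T)\}, \tag{10}
$$

$$
D(U\|Q_l\circ P)+\rho_l(T-G(U,\Phi_l))=E_l+D(U\|U_l)+\rho_lD(U_x\|Q_{l+1}). \tag{11}
$$

The next lemma adds a second term to the decrease found in [1, Lemmas 1 and 2].

**Lemma 2.** *Every pair $(Q_l,\Phi_l)$ is admissible, $E_l\ge E_c(T)$, and*

$$
E_l-E_{l+1}\ge D(Q_{l+1}\|Q_l)+D(U_l\|U_{l+1}). \tag{12}
$$

*In particular, $E_l$ converges and $U_{l+1}-U_l\to0$.*

*Proof:* Suppose that $(Q_l,\Phi_l)$ is admissible. Then $U_l>0$ on $\mathcal S$, so the next pair is positive. For $\lambda=\infty$ we have $G(U_l,\Phi_{l+1})=I(U_l)\ge G(U_l,\Phi_l)\ge T$. Thus, for every $\lambda$, the next pair is admissible by Lemma 1(c).

By (2) and the chain rule,

$$
E_l-D(Q_{l+1}\|Q_l)\ \ge\ \Delta(U_l)+\lambda|T-I(U_l)|^+ .
$$

The right side is at least $E_c(T)$, since $\lambda\ge1$. It is also at least $\Delta(U_l)+\rho_{l+1}(T-I(U_l))$. This is the left side of (11) at step $l+1$ with $U=U_l$, and (12) follows. The last claim follows from Pinsker's inequality. $\square$

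Since $\rho_l$ varies, the identities (11) cannot be summed directly. We use instead the potential

$$
\Psi_l(U)=D(U_x\|Q_l)+D(U\|U_{l-1}),\qquad l\ge1,
$$

which serves all slopes in $[0,1]$ at once.

**Lemma 3.** *If $l\ge1$ and $\rho_l\le1$, then every $U$ satisfies*

$$
E_l-\Delta(U)-\rho_l(T-I(U))\le\frac{1+\rho_l}{2}\,\big[\Psi_l(U)-\Psi_{l+1}(U)\big]. \tag{13}
$$

*Proof:* Let $a_l=D(U_x\|Q_l)$ and $d_l=D(U\|U_{l-1})-a_l$. Since $Q_l$ is the marginal of $U_{l-1}$, we have $d_l\ge0$. Also $\Psi_l=2a_l+d_l$. Since $\Phi_l$ is the backward channel of $U_{l-1}$, (2) and the chain rule give

$$
0\le I(U)-G(U,\Phi_l)\le D(U\|U_{l-1})=a_l+d_l. \tag{14}
$$

Substituting (14) into (11), we bound the left side of (13) by

$$
(1+\rho_l)(a_l-a_{l+1})+\rho_ld_l-d_{l+1}.
$$

It remains to use $\rho_l\le\frac{1+\rho_l}2\le1$. $\square$

We now turn to the control of the slopes. Call $T$ *regular* if there are no distribution $U$ and constant $c$ such that

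$$
U(y|x)=c\,P(y|x)=e^TU(y)\quad\text{whenever }U(x,y)>0. \tag{15}
$$

If (15) holds, then the support $\mathcal A$ of $U$ determines both $c$ and $T$. Indeed, $1/c=\sum_{y:(x,y)\in\mathcal A}P(y|x)$ for any $x$ occurring in $\mathcal A$. Further, $e^T=c\sum_y\max_{x:(x,y)\in\mathcal A}P(y|x)$, where the sum is over the outputs occurring in $\mathcal A$. Hence **all but finitely many thresholds are regular**. For a binary symmetric channel with crossover probability in $(0,\frac12)$, the only positive exception is $\log2$.

**Lemma 4.** *Let $T$ be regular.*

*(a) There is $\delta=\delta(P,T)>0$ such that, for any admissible initial pair and any $l\ge1$, the inequality $E_{l-1}<\delta$ implies $\rho_l<\frac12$.*

*(b) If $\liminf\rho_l<1$, then $\rho_l$ converges.*

*Proof:* For $l\ge1$, (10) reads $\alpha_l=\rho_l\beta_l$ on $\mathcal S$, where

$$
\alpha_l=\log\frac{U_l(x,y)}{U_{l-1}(x)P(y|x)}-E_l,\qquad
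\beta_l=\log\frac{U_{l-1}(x|y)}{U_l(x)}-T .
$$

Suppose that, along some sequence of steps, $U_{l-1}$ and $U_l$ have a common limit $\bar U$ and $E_l\to\bar E$. Then, on the support of $\bar U$,

$$
\alpha_l\to\alpha=\log\frac{\bar U(y|x)}{P(y|x)}-\bar E,\qquad
\beta_l\to\beta=\log\frac{\bar U(y|x)}{\bar U(y)}-T. \tag{16}
$$

By regularity, $\alpha$ and $\beta$ do not both vanish identically on this support.

(a) Otherwise there is a sequence of steps, possibly from different runs, with $E_{l-1}\to0$ and $\rho_l\ge\frac12$. By (12) and compactness, (16) holds along a subsequence, with $\bar E=0$. Since $\Delta(U_l)\le E_l$, we get $\Delta(\bar U)=0$, and so $\alpha\equiv0$. Hence $\beta\ne0$ at some point. At that point $\rho_l=\alpha_l/\beta_l\to0$, a contradiction.

(b) Let $\bar E=\lim E_l$. Take any subsequence along which $\rho_l\to\bar\rho<1$ and $U_l\to\bar U$. By Lemma 2, $U_{l-1}$ and $U_{l+1}$ also tend to $\bar U$. We obtain $\alpha=\bar\rho\beta$, and therefore $\beta\not\equiv0$. Applying (16) to the steps $l+1$, at a point where $\beta\neq0$, gives

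$$
\rho_{l+1}\to\bar\rho\quad\text{along the same subsequence.} \tag{17}
$$

For $\rho_l<1$ the penalty in (4) vanishes by (8), so $E_l=D(Q_{l+1}\|Q_l)+\Delta(U_l)$. Thus $\Delta(\bar U)=\bar E$, that is, $\mathbb E_{\bar U}\alpha=0$. If $\bar\rho>0$, then also $\mathbb E_{\bar U}\beta=0$.

Consider two such limits $(\bar U,\bar\rho)$ and $(\bar U',\bar\rho')$, with $\bar\rho,\bar\rho'\in(0,1)$ and with equal supports. Let $\alpha',\beta'$ correspond to $\bar U'$, and let $d=D(\bar U'\|\bar U)-D(\bar U'_x\|\bar U_x)\ge0$. Then

$$
\mathbb E_{\bar U'}\alpha=\mathbb E_{\bar U'}(\alpha-\alpha')=-d,\qquad
\mathbb E_{\bar U'}\beta=\mathbb E_{\bar U'}(\beta-\beta')=D(\bar U'_y\|\bar U_y)-d .
$$

The relation $\alpha=\bar\rho\beta$ now gives

$$
(1-\bar\rho)\,d+\bar\rho\,D(\bar U'_y\|\bar U_y)=0 .
$$

So the two limits have the same forward channel and the same output distribution. It follows that $\alpha=\alpha'$, $\beta=\beta'$ and $\bar\rho=\bar\rho'$. Since there are finitely many supports, $\{\rho_l\}$ has finitely many limit points in $[0,1)$.

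If $\rho_l$ does not converge, choose a number $\sigma$ which is not a limit point and satisfies

$$\liminf\rho_l<\sigma<\min\{1,\limsup\rho_l\}.$$

Then $\rho_l\le\sigma<\rho_{l+1}$ for infinitely many $l$. Along a subsequence of these indices, $U_l$ converges and $\rho_l\to\bar\rho<\sigma$. This contradicts (17). $\square$

The second way to control the slopes is quantitative and does not need regularity. Let $D_2(\cdot\|\cdot)$ be the binary divergence. For $0<\tau<1$, define $b(\tau,T)$ as the solution $b\in(0,T)$ of

$$
b=D_2\big(\tau e^{\,b-T}\,\big\|\,\tau\big). \tag{18}
$$

The solution exists and is unique, because the right side decreases from a positive value to zero as $b$ goes from $0$ to $T$.

**Lemma 5.** *Let $\tau=\sum_y\min_xP(y|x)$ lie in $(0,1)$. If $\lim E_l<b(\tau,T)$, then $\rho_l<1$ for all large $l$.*

*Proof:* Let $\bar E=\lim E_l$, and note that $\bar E<T$. Suppose that $\rho_l\ge1$ for infinitely many $l$, and consider only these $l$. Put

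$$
M=Q_l\circ P,\qquad \psi(s)=\log\mathbb E_Me^{sj_l},\qquad M^{(s)}=Me^{sj_l-\psi(s)} .
$$

By (10) and (8), we have $U_l=M^{(\rho_l)}$, $E_l=\rho_lT-\psi(\rho_l)$ and $\psi'(\rho_l)\le T$. As $\psi$ is convex, both $sT-\psi(s)$ and $D(M^{(s)}\|M)=s\psi'(s)-\psi(s)$ are non-decreasing on $[0,\rho_l]$. At $s=1$ this gives

$$
e^{-\psi(1)}\le e^{E_l-T},\qquad D(M^{(1)}\|M)\le D(U_l\|M)\le E_l. \tag{19}
$$

Fix $\kappa>1$ with $\kappa e^{\bar E-T}<1$, and let $B_l=\{x:Q_l(x)\le\kappa Q_{l+1}(x)\}$. By Lemma 2,

$$(1-\kappa^{-1})\,(1-Q_l(B_l))\le\|Q_l-Q_{l+1}\|_1\to0.$$

Let $\mu(y)=\min_xP(y|x)$. Consider the test which accepts $(x,y)\in\mathcal S$ with probability $\mathbf 1\{x\in B_l\}\,\mu(y)/P(y|x)$. Under $M$ it accepts with probability $\tau Q_l(B_l)$, which tends to $\tau$. Under $M^{(1)}$ it accepts with probability

$$
e^{-\psi(1)}\sum_y\mu(y)\sum_{x\in B_l}\frac{Q_l(x)}{Q_{l+1}(x)}\,\Phi_l(x|y)\ \le\ \kappa\tau e^{E_l-T}.
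$$

For large $l$, this bound is below $\tau Q_l(B_l)$. By (19) and data processing,

$$
E_l\ge D_2\big(\kappa\tau e^{E_l-T}\,\big\|\,\tau Q_l(B_l)\big).
$$

Let $l\to\infty$ and then $\kappa\downarrow1$. We get $\bar E\ge D_2(\tau e^{\bar E-T}\|\tau)$. This means that $\bar E\ge b(\tau,T)$, a contradiction. $\square$

We can now state the main theorem. It is organized around the condition

$$
\rho_l\le1\quad\text{for all sufficiently large }l. \tag{A}
$$

**Theorem 1.** *Let $T>0$ and $\lambda\in[1,\infty]$, and let $(Q_0,\Phi_0)$ be admissible.*

*(a) Condition (A) holds in each of the following cases:*

1. *$T$ is regular and $\liminf\rho_l<1$;*
2. *$T$ is regular and $E_0<\delta(P,T)$;*
3. *$0<\tau<1$ and $E_0<b(\tau,T)$;*
4. *$\lambda=1$.*

*(b) Under (A), $E_l\downarrow E_c(T)$ and $\sum_l(E_l-E_c(T))<\infty$. For $\lambda=1$, with $q=\min_xQ_0(x)$ and $\varphi=\min_{\mathcal S}\Phi_0(x|y)$,*

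$$
E_l-E_c(T)\le\frac2l\log\frac1{q\varphi},\qquad l\ge1. \tag{20}
$$

*(c) If $T\le C$ is regular, then $E_l\to0$ if and only if $\liminf\rho_l<1$.*

*(d) For every $T<C$, condition (A) holds if and only if $E_l\to0$ and $Q_l$ converges to a positive distribution $Q_\infty$. In that case $\sum_l\rho_l<\infty$, $U_l\to Q_\infty\circ P$ and $I(Q_\infty\circ P)\ge T$. In particular, all three conditions (1) hold.*

*(e) Let $T<C$, let (A) hold, and suppose that $E_l$ never reaches zero. Then $I(Q_\infty\circ P)=T$, and $E_l^{1/l}$ converges either to $0$ or to $\theta^2$, where*

$$
\theta=\frac{\mathbb E\operatorname{Var}(i(X,Y)\,|\,X)}{\operatorname{Var}i(X,Y)}<1 .
$$

*Here $(X,Y)\sim Q_\infty\circ P$, and $i$ is the information density of this distribution.*

*Proof:* (a) The first three cases follow from Lemma 4(b), Lemma 4(a) and Lemma 5, respectively, together with the monotonicity of $E_l$. The fourth holds because $\rho_l\le\lambda$.

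(b) Let $U^*$ attain (5). If $\rho_l\le1$, then $\Delta(U^*)+\rho_l(T-I(U^*))\le E_c(T)$. Lemmas 2 and 3 therefore give

$$
0\le E_l-E_c(T)\le\Psi_l(U^*)-\Psi_{l+1}(U^*). \tag{21}
$$

Since $\Psi_l$ is finite and nonnegative, summation proves the first claim.

For $\lambda=1$, (21) holds for every $l\ge1$. By monotonicity,

$$l\,(E_l-E_c(T))\le\Psi_1(U^*)\le2D(U^*\|U_0).$$

By (11) at step $0$,

$$
D(U^*\|U_0)\le E_c(T)-E_0+D(U^*_x\|Q_0)+\rho_0\big[I(U^*)-G(U^*,\Phi_0)\big]\le\log\frac1q+\log\frac1\varphi .
$$

This proves (20).

(c) Sufficiency follows from (a) and (b), because $E_c(T)=0$. Necessity follows from Lemma 4(a).

(d) Assume (A). Then $E_l\to0$ by (b). Since $T<C$, there is a positive distribution $\tilde Q$ such that $\tilde U=\tilde Q\circ P$ has $I(\tilde U)>T$. For large $l$, Lemma 3 gives

$$
0\le E_l+\rho_l\,(I(\tilde U)-T)\le\Psi_l(\tilde U)-\Psi_{l+1}(\tilde U).
$$

Hence $\sum\rho_l<\infty$, and $D(\tilde U\|U_l)$ is bounded. As $\tilde U>0$ on $\mathcal S$, the distributions $U_l$ are bounded away from zero on $\mathcal S$. Consequently the functions $j_l$ are uniformly bounded there, and (10) gives

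$$
U_l=Q_l\circ P+O(\rho_l),\qquad Q_{l+1}=Q_l+O(\rho_l). \tag{22}
$$

Thus $Q_l\to Q_\infty>0$ and $U_l\to Q_\infty\circ P$. By (2) and (8), $I(Q_\infty\circ P)\ge T$.

Conversely, let $E_l\to0$ and $Q_l\to Q_\infty>0$. Then $U_l\to Q_\infty\circ P$, so $j_l\to i$ on $\mathcal S$, and (10) gives $\rho_l(j_l-T)\to0$ there. Let $V$ be the output distribution of $Q_\infty\circ P$. The standard upper bound on the capacity gives

$$
T<C\le\max_xD(P(\cdot|x)\|V)=\max_x\mathbb E[\,i\,|\,X=x]. \tag{23}
$$

So $i\ne T$ at some point of $\mathcal S$, and therefore $\rho_l\to0$.

(e) Now $0<\rho_l<1$ for large $l$. By (8), $\mathbb E_{U_l}j_l=T$, and in the limit $\mathbb E\,i=T$. Write $v=\operatorname{Var}i$ and $v_c=\mathbb E\operatorname{Var}(i|X)$. By (23), $\mathbb E[i|X]$ is not constant. Hence $v>v_c$, and $\theta<1$.

Let $M_l=Q_l\circ P$. By (10), $U_l$ is the exponential tilt of $M_l$ by $\rho_lj_l$. Likewise, each $U_l(\cdot|x)$ is the tilt of $P(\cdot|x)$ by $\rho_lj_l(x,\cdot)$. The derivative of a tilted mean is the tilted variance. Since $\rho_l\to0$ and $j_l\to i$, we obtain

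$$
T-\mathbb E_{M_l}j_l=\rho_l(v+o(1)),\qquad
T-\mathbb E_{M_{l+1}}j_l=\rho_l(v_c+o(1)),\qquad
E_l=\rho_l^2\big(\tfrac v2+o(1)\big). \tag{24}
$$

Subtract the second relation at step $l$ from the first at step $l+1$:

$$
\rho_{l+1}(v+o(1))-\rho_l(v_c+o(1))=G(M_{l+1},\Phi_l)-G(M_{l+1},\Phi_{l+1})-D(Q_{l+1}\|Q_{l+2}).
$$

By (14), the two scores differ from $I(M_{l+1})$ by at most $D(M_{l+1}\|U_{l-1})$ and $D(M_{l+1}\|U_l)$, respectively. All the distributions involved are bounded away from zero on their supports. By (22), the right side is thus $O(\rho_{l-1}^2+\rho_l^2+\rho_{l+1}^2)$. It follows that

$$
\rho_{l+1}=(\theta+o(1))\rho_l+\zeta_l,\qquad|\zeta_l|\le L\rho_{l-1}^2, \tag{25}
$$

for a constant $L>0$ and all large $l$.

If $\theta=0$, then $\rho_{l+1}=o(\max\{\rho_l,\rho_{l-1}\})$, so $\rho_l^{1/l}\to0$. Let $\theta>0$, and consider the inequality

$$\rho_l\ge(4L/\theta)\,\rho_{l-1}^2.$$

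If it fails for all large $l$, then again $\rho_l^{1/l}\to0$. If it holds at one sufficiently large $l$, then (25) gives $\rho_{l+1}\ge\theta\rho_l/2\ge(4L/\theta)\rho_l^2$. By induction, $\rho_{l+1}\ge\theta\rho_l/2$ from then on. Hence $\zeta_l=o(\rho_l)$ and $\rho_{l+1}/\rho_l\to\theta$. The last relation in (24) completes the proof. $\square$

Under (1), the pairs $(Q_l,\Phi_l)$ are admissible from some index on and satisfy (A). Theorem 1 with $\lambda=\infty$ therefore contains the main theorem of [1].

## V. Stalling of iterations

A single family of fixed points shows that three constants in Theorem 1 cannot be increased: the bound $1$ in (A), the bound $b(\tau,T)$, and the value $\lambda=1$.

**Theorem 2.** *Let $1<\lambda\le\infty$, $0<\tau<1$, $T>0$ and $\varepsilon>0$. There is a channel with Doeblin coefficient $\tau$ and capacity $C>T$, and an admissible pair which is left unchanged by the iteration, such that*

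$$
1<\rho_0<1+\varepsilon,\qquad 0<E_0<b(\tau,T)+\varepsilon .
$$

*Proof:* For $\rho,z>0$, put

$$
k(\rho,z)=\log\big(\tau+(1-\tau)e^{\rho z}\big),\qquad
t(\rho,z)=z\big(1-\tau e^{-k(\rho,z)}\big).
$$

The function $t$ is continuous and strictly increasing in each variable, and it ranges over $(0,\infty)$ as $z$ varies. So the equation $t(\rho,z)=T$ defines a continuous function $z(\rho)$. Direct substitution gives

$$
g(\rho):=\rho T-k(\rho,z(\rho))=D_2\big(\tau e^{-k(\rho,z(\rho))}\,\big\|\,\tau\big).
$$

At $\rho=1$ this is equation (18), and $0<g(1)<T$ because $k>0$. Hence $g(1)=b(\tau,T)$. Fix $\rho^*\in(1,\min\{\lambda,1+\varepsilon\})$ with $g(\rho^*)<b(\tau,T)+\varepsilon$, and let $z=z(\rho^*)$.

For a large integer $m$, set

$$
N=\lceil me^z\rceil>m+1,\qquad \gamma=(\log m)^{-1/2},\qquad p=\frac{1-\tau-\gamma}m .
$$

Let $\mathcal X=\mathbb Z_N$ and $\mathcal Y=\mathbb Z_N\cup\{*\}$. Given the input $x$, the output is $*$ with probability $\tau$, is $x$ with probability $\gamma$, and is each of $x+1,\dots,x+m$ with probability $p$. The Doeblin coefficient of this channel is $\tau$. The uniform input gives

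$$
C\ge(1-\tau)\log N-(1-\tau-\gamma)\log m-\log2\ \ge\ \gamma\log m-\log2,
$$

which exceeds $T$ for large $m$.

For $\rho>1$, let $s=(p/\gamma)^{1/(\rho-1)}$, so that $\gamma s^\rho=ps$. Take $Q$ uniform, and

$$
\Phi(x|*)=\frac1N,\qquad\Phi(x|x)=\frac s{m+s},\qquad\Phi(x|x+a)=\frac1{m+s}\quad(1\le a\le m).
$$

By symmetry, $U^{(\rho)}$ has a uniform input marginal. With $A=(N/(m+s))^\rho$, its forward channel gives the outputs $*$, $x$ and $x+a$ probabilities proportional to $\tau$, $psA$ and $pA$, respectively. Its backward channel is therefore exactly $\Phi$.

Let $m\to\infty$. Uniformly for $\rho$ in a compact neighborhood of $\rho^*$ inside $(1,\infty)$, we have $s\to0$, $N/(m+s)\to e^z$ and $mp\to1-\tau$. Since also $s\log s\to0$, (9) gives

$$
G(U^{(\rho)},\Phi)\to t(\rho,z),\qquad K(\rho)\to-k(\rho,z),
$$

uniformly on that neighborhood. Here $\Phi$ depends continuously on $\rho$. By the intermediate value theorem, we can choose $\rho=\rho(m)\to\rho^*$ so that $G(U^{(\rho)},\Phi)=T$.

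Fix the resulting $\Phi$. For any $\rho'\ge0$, the distribution $U^{(\rho')}$ is the tilt of $Q\circ P$ by $\rho'\log(N\Phi)$. The function $\log(N\Phi)$ is not constant on $\mathcal S$, so the score of $U^{(\rho')}$ increases strictly with $\rho'$. Thus, for large $m$, the slope of $(Q,\Phi)$ is $\rho(m)<\lambda$, and the pair is a fixed point. By Lemma 1(b), its exponent is positive and tends to $g(\rho^*)$. $\square$

In Theorem 2 the initial $\Phi$ is mismatched to the channel. The next example shows that the original scheme can also stall when $\Phi_0$ is the true posterior, and that the input distribution can then fall short of the target.

**Proposition 2.** *Let $\lambda=\infty$, $\mathcal X=\{0,1\}$, $\mathcal Y=\{0,1,2\}$, and*

$$
P(\cdot|0)=(\tfrac12,\tfrac12,0),\qquad P(\cdot|1)=(0,1-\epsilon,\epsilon),\qquad\epsilon=10^{-6}.
$$

*Let $T$ be the binary entropy of $1/20$. Let $0<Q_0(1)\le10^{-9}$, and let $\Phi_0$ be the backward channel of $Q_0\circ P$. Then $T<C$ and the pair is admissible, but $\lim E_l>0$ and $\limsup I(Q_l\circ P)<T$.*

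*Proof:* Merging the outputs $1$ and $2$ gives a Z-channel of capacity $\log\frac54$. Hence $C>0.22>0.2>T$. Throughout the run, $\Phi_l(0|0)=\Phi_l(1|2)=1$. The uniform distribution on $\{(0,0),(1,2)\}$ has score $\log2>T$, which gives admissibility.

Put $u_l=Q_l(1)/Q_l(0)$ and $w_l=\Phi_l(1|1)/\Phi_l(0|1)$. Since $H(Q_{l+1})\ge G(U_l,\Phi_l)\ge T$, we have $\frac1{19}\le u_{l+1}\le19$. Also $u_0\le19$ and $w_0\le10^{-8}$.

Suppose that $w_l\le10^{-8}$. By (6), the input marginal at $\rho=2$ satisfies

$$
\bigg[\frac{U^{(2)}_x(1)}{U^{(2)}_x(0)}\bigg]^3\le38\,(\epsilon+w_l^2)<19^{-3}.
$$

So $G(U^{(2)},\Phi_l)\le H(U^{(2)}_x)<T$, and $\rho_l>2$. Again by (6),

$$
U_l(y=1|x=1)\le\Phi_l(1|1)^{\rho_l}/\epsilon,\qquad U_l(y=1|x=0)\ge\Phi_l(0|1)^{\rho_l}/2. \tag{26}
$$

Hence $w_{l+1}\le38w_l^2/\epsilon\le0.38\,w_l$. By induction, $\rho_l>2$ for all $l$, and $w_l\to0$.

It follows that $U_l(y=2|x=1)\to1$. Since $E_l\ge\Delta(U_l)$ and $Q_{l+1}(1)\ge\frac1{20}$, we get $\lim E_l\ge\frac1{20}\log\frac1\epsilon$. By (26), also $\mathbb E_{U_l}\log\Phi_l\to0$, so the equality $G(U_l,\Phi_l)=T$ gives $H(Q_l)\to T$. Finally, $H(X|Y)$ under $Q_l\circ P$ is bounded away from zero for $l\ge1$, because both inputs have probability at least $\frac1{20}$ and both can produce the output $1$. $\square$

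## VI. Discussion

The analysis in [1] makes one more assumption: the decoding error exponent must stay above the update exponent during the whole run. For the random coding exponent [1, eq. (1)],

$$
E_r(R,Q)=\min_U\big\{D(U\|Q\circ P)+|D(U\|Q\times U_y)-R|^+\big\},
$$

this too can be checked at the initial step.

**Proposition 3.** *Let $(Q_0,\Phi_0)$ be admissible, and let $\eta=\sqrt{8E_0}\le\frac12$. Suppose that*

$$
2E_0+3\eta\log\frac{|\mathcal X||\mathcal Y|}{\eta}<T-R, \tag{27}
$$

*where the second term is zero for $\eta=0$. Then $E_r(R,Q_l)>E_0\ge E_l$ for all $l$.*

*Proof:* Otherwise, for some $l$, there is a $U$ with $D(U\|Q_l\circ P)\le E_0$ and $I(U)\le D(U\|Q_l\times U_y)\le R+E_0$. By (4) and Lemma 2, we also have $D(U_l\|Q_l\circ P)\le E_0$ and $I(U_l)\ge T-E_0$. Pinsker's inequality gives $\|U-U_l\|_1\le\eta$.

For two distributions on a set of size $J$, at $\ell_1$-distance at most $\eta\le\frac12$, the entropies differ by at most $\eta\log(J/\eta)$ [12, Lemma 2.7]. Applying this to the joint distributions and to both marginals gives

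$$T-R-2E_0\le I(U_l)-I(U)\le3\eta\log(|\mathcal X||\mathcal Y|/\eta),$$

contrary to (27). $\square$

Consider now the situation for which the scheme was designed. A positive pair $(Q_0,\Phi_0)$ has zero update exponent for a channel $P'$. The channel then changes to $P$, which has the same zero entries as $P'$, Doeblin coefficient $\tau>0$, and capacity above $T$. The distribution $Q_0\circ P'$ still has score at least $T$. Hence the pair is admissible for $P$ by Lemma 1(c), and (4) gives

$$
E_0\le\max_xD\big(P'(\cdot|x)\,\|\,P(\cdot|x)\big). \tag{28}
$$

If the right side is below $b(\tau,T)$, Theorem 1 shows that the original iteration drives the exponent back to zero at least geometrically. If (27) also holds, the random coding exponent exceeds the update exponent at every step. The limit is again a positive pair with zero exponent. Neither the bound (28) nor $b(\tau,T)$ depends on the pair, so the argument can be repeated from this limit after the next change, with no loss of tolerance. With the dither $\lambda=1$, the iteration converges after a change of any size, although (27) may then fail.

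Three limitations remain. First, like the theorem of [1], Theorems 1 and 2 concern the iteration obtained as $n\to\infty$. Second, the bound $b(\tau,T)$ is sharp over all channels with a given $\tau$, with no restriction on the alphabets, and a particular channel may tolerate a larger initial exponent. Third, we have not determined whether the criterion of Theorem 1(c) extends to the finitely many thresholds which are not regular.
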